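# The Power of Relevance Sampling in Agnostic Learning from Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from satisfying assignments, the learner sees uniformly random elements of an unknown set $A\subseteq\{0,1\}^n$ and must approximate $A$ with error measured relative to $|A|$. The set may be an exponentially small part of the cube, so additive-error learners do not apply. A polynomial-time algorithm is known when $A$ is exactly a halfspace. We solve the agnostic problem using membership queries. For every $A$, in time $\mathrm{poly}(n,1/\varepsilon)$, we find a hypothesis that makes at most $\varepsilon|A|$ more mistakes than the best halfspace. More generally, from samples and unnormalized probabilities of an arbitrary distribution, we reach total variation error $\mathrm{OPT}+\varepsilon$ in polynomial time against mixtures of polynomially many components. The components may be uniform distributions on halfspaces, product distributions, or polynomially ambiguous hidden Markov models. The algorithm treats the suffixes of a string as exponentially many source tasks, and learns their shared representation by sampling tasks in proportion to their relevance.

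## 1 Introduction

Many concepts are rare. The inputs on which a system fails, or the solutions of a constraint problem, can form an exponentially small fraction of the domain. The empty set then has negligible additive error, so error should be measured against the size of the concept. De et al. (2015) formalized this as learning from satisfying assignments. They showed that the uniform distribution on an unknown halfspace of $\{0,1\}^n$ can be learned in polynomial time, however small the halfspace is.

Their theorem assumes that the target is a halfspace. Suppose instead that a set $A$ differs from a halfspace on $0.01|A|$ arbitrary points. To our knowledge, no polynomial-time algorithm was known to compete with that halfspace, even with membership queries. An additive-error agnostic learner would have to be run at accuracy $\varepsilon|A|/2^n$. This takes exponential time even if the learner is polynomial in the inverse accuracy.

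Our sampling rule parallels an idea from active multi-task learning, whose viewpoint we adopt. Chen and Wang (2024) study preference learning when the target parameter is a combination $\sum_m\nu_m\theta_m$ of $M$ source parameters with a shared low-dimensional representation. With $n_m$ samples from source $m$, their error is governed by $\sum_m\nu_m^2/n_m$. Sampling in proportion to the relevance $|\nu_m|$ replaces the cost $M\|\nu\|_2^2$ of uniform sampling by $\|\nu\|_1^2$. We obtain a similar saving when $M$ is exponential. Fixing the last $n-t$ coordinates of a function leaves a task on the first $t$ coordinates. For a rare concept, almost all of these tasks may be empty. However, the suffix of a random satisfying assignment is a task drawn in proportion to its relevance, and this lets us learn a shared representation one coordinate at a time.

We treat two settings. In the first, the normalizing constant of the target is known, which for a set means that $|A|$ is known. In the second, a pilot phase estimates it. In both, we match the best comparator up to $\varepsilon$, with leading constant one, in polynomial time and with no assumption on the target. The results cover both relative classification error and total variation distance. Our learners are improper, and we have not optimized the exponents in their running times.

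### 1.1 Related Works

**Learning Rare Concepts.** The closest result is the realizable learner of De et al. (2015), which uses no queries. They also give cryptographic hardness for intersections of two halfspaces. Canonne et al. (2020) treat continuous background distributions, and Chen et al. (2025) study property testing with the same error measure and oracles as ours. Agnostic halfspace learners with additive error include the $n^{\mathrm{poly}(1/\varepsilon)}$ algorithm of Kalai et al. (2008) and the $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$ Gaussian query algorithm of Diakonikolas et al. (2024a). Diakonikolas et al. (2024b) study the query cost of a small positive class.

**Learning Discrete Distributions.** From samples alone, probabilistic automata are as hard to learn as noisy parities (Kearns et al., 1994). Mixtures of $k$ product distributions can be learned in time $(n/\varepsilon)^{\mathrm{poly}(k)}$ (Feldman et al., 2008), and statistical query algorithms need $n^{\Omega(\sqrt k)}$ (Chen and Moitra, 2019). For general classes, the best approximation factor attainable from samples is two (Bousquet et al., 2019). Kakade et al. (2023) and Liu and Moitra (2025) learn hidden Markov models from conditional queries. Their theorems allow any ambiguity but assume a low-rank target, whereas our target is arbitrary.

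**Multi-task Learning and Low-Rank Approximation.** Sampling by task relevance goes back to Chen et al. (2022) and Wang et al. (2023). Chen and Wang (2024) combine it with an operator-norm bound on the residual and with a pilot phase, both of which have analogues here. In our setting the sampling rule becomes the length-squared sampling of Frieze et al. (2004), and we estimate inner products as in Tang (2019).

The sweep over coordinates is the tensor-train SVD (Oseledets, 2011). Bakshi et al. (2025), building on Cramer et al. (2010), gave an agnostic analysis of such a sweep from copies of a quantum state, and Cedillo Vayson de Pradenne and Cotler (2026) study the proper version. Lemma B.5 is a classical counterpart of the former analysis. Gopalan et al. (2012) used the prefix structure of halfspaces for query learning. Descent with compressed subgradients comes from Gopalan et al. (2008). To these tools we add a norm bound for halfspaces that scales with their size, and a convex program over probability levels that gives leading constant one in total variation.

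### 1.2 Notations

Let $\Sigma$ be an alphabet of size $q\ge2$, let $X=\Sigma^n$, and put $\Lambda=1+n\log_2q$. Write $[n]=\{1,\dots,n\}$ and $(a)_+=\max(a,0)$. Inner products and norms of functions use the counting measure. We abbreviate $\sum_{x\in X}f(x)$ to $\sum f$.

For $f:X\to\mathbb R$, let $f^{(t)}$ be the matrix with entries $f(h,z)$, indexed by prefixes $h\in\Sigma^t$ and suffixes $z\in\Sigma^{n-t}$. The operator and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_{\mathrm{nuc}}$. Define the norm
$$\|f\|_\star=\max_{t\in[n]}\|f^{(t)}\|_{\mathrm{nuc}},$$
which satisfies $\|f\|_\star\ge\|f\|_2$. For $u\ne0$, let $D_u$ be the distribution $u^2/\|u\|_2^2$. Let $D_0$ be the uniform distribution.

We count real arithmetic operations at unit cost and treat symmetric eigendecomposition as an exact polynomial-time operation.

## 2 Preliminaries

The target is an arbitrary function $W:X\to[0,\infty)$ with $Z=\sum W>0$, and we put $P=W/Z$. The learner can draw independent samples from $P$ and query $W(x)$ at any $x$. If $W=\mathbf 1_A$, these are random satisfying assignments and membership queries. A language model that reports sequence probabilities provides both oracles with $Z=1$.

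We restrict only the comparators.

**Definition 2.1.** A set $C\subseteq X$ is *$B$-simple* if $\|\mathbf 1_C\|_\star\le B\sqrt{|C|}$. A function $Q:X\to[0,\infty)$ is *$B$-layered* if
$$Q=\int_0^\infty N_s\,ds,\qquad \|N_s\|_\star\le B/\sqrt s,$$
for some functions $N_s:X\to\{0,1,2,\dots\}$ that are pointwise nonincreasing in $s$.

The factor $\sqrt{|C|}$ is what makes a relative guarantee possible. The basic example of a layering is $N_s=\mathbf 1[Q>s]$.

A *halfspace* is a set $\{x:\sum_t a_t(x_t)\ge\theta\}$ with arbitrary $a_t:\Sigma\to\mathbb R$. A *hidden Markov model* with $w$ states is a distribution
$$Q(x)=\sum_{\sigma_1,\dots,\sigma_n\in[w]}\ \prod_{t=1}^nT_t(x_t,\sigma_t\mid\sigma_{t-1}),$$
where $\sigma_0$ is fixed and the $T_t$ are probability kernels. It is *$k$-ambiguous* if, for every $x$, at most $k$ terms of the sum are positive. Product distributions, Markov chains and deterministic probabilistic automata are $1$-ambiguous.

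**Proposition 2.2.**

1. Every halfspace is $\Lambda^{3/2}$-simple. A union of $k$ halfspaces is $k\Lambda^{k+1/2}$-simple.
2. A set is $\sqrt w$-simple if it is accepted by a decision tree with $w$ leaves, or by a width-$w$ branching program that reads $x_1,\dots,x_n$ once in order.
3. The uniform distribution on a nonempty $B$-simple set is $B$-layered.
4. A $k$-ambiguous hidden Markov model with $w$ states is $k\sqrt w(\Lambda+\log_2k)^{3/2}$-layered.
5. If $Q_1,\dots,Q_k$ are $B$-layered and $\nu_i\ge0$, then $\sum_i\nu_iQ_i$ is $(B\sum_i\sqrt{\nu_i})$-layered. In particular, a mixture of them is $B\sqrt k$-layered.

The proof is in Appendix D.

**Shared Representation.** A *representation* is a chain of subspaces $V_0=\mathbb R$ and
$$V_t\subseteq V_{t-1}\otimes\mathbb R^\Sigma,\qquad t\in[n].$$
Thus $V_t$ is a space of features of prefixes of length $t$. We store an orthonormal basis of $V_t$ by its coordinates in $V_{t-1}\otimes\mathbb R^\Sigma$. The orthogonal projection onto $V_n$ is denoted by $\Pi$.

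**Task Relevance.** Fix $g:X\to\mathbb R$ and $t\in[n]$. Each suffix $z$ with $g(\cdot,z)\neq0$ defines a source task $\theta_z=g(\cdot,z)/\|g(\cdot,z)\|_2$. The representation should approximately contain every target $g^{(t)}y$ with $\|y\|_2=1$. Such a target equals $\sum_z\nu_z\theta_z$, with relevance $\nu_z=y_z\|g(\cdot,z)\|_2$.

The norm $\|\nu\|_1$ is largest when $\nu_z\propto\|g(\cdot,z)\|_2^2$. Allocating $N$ samples in proportion to this relevance gives
$$\sum_z\nu_z^2/n_z\le\|g\|_2^2/N$$
for all targets at once. Uniform allocation can be worse by the factor $q^{n-t}$. For $g=\mathbf 1_A$, the good allocation is exactly the law of the suffix of a random element of $A$. In general, it will suffice to draw from a distribution $\pi$ with $g^2\le G^2\pi$ for a moderate $G$.

**Learning Objective.** For distribution learning, let
$$\mathrm{OPT}_B=\inf\{d_{\mathrm{TV}}(P,Q):Q\text{ is a $B$-layered distribution}\}.$$
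For $W=\mathbf 1_A$, also let
$$\mathrm{err}(H)=\frac{|H\triangle A|}{|A|},\qquad \mathrm{opt}_B=\min\{\mathrm{err}(C):C\text{ is $B$-simple}\}.$$
We require *explicit* outputs, which work without the oracles. An explicit set has a polynomial-time membership test. An explicit distribution has a polynomial-time evaluator for its unnormalized density and an exact sampler with polynomial expected time.

## 3 Algorithm and Theory

We first assume that $Z$ is given, and then show how to estimate it. The parameters $\gamma,J,R,\eta,\tau,\zeta$ are set in Appendix A. Each of them, and its reciprocal, is at most $\mathrm{poly}(n,q,B,1/\varepsilon)$, and $\gamma\le\varepsilon/50$.

### 3.1 Results for the Known Normalizer Setting

The subroutine $\texttt{Extend}(g,\pi,G)$ enlarges the current representation to account for a function $g$ with $g^2\le G^2\pi$. For $t=1,\dots,n$, let $e_1,\dots,e_d$ be an orthonormal basis of $V_{t-1}\otimes\mathbb R^\Sigma$, using the already enlarged $V_{t-1}$. The task covariance is
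$$\Gamma_{il}=\sum_z\langle e_i,g(\cdot,z)\rangle\langle e_l,g(\cdot,z)\rangle .$$
We estimate each entry by a median of means of
$$Y=\frac{e_i(h)\,g(h,z)}{\pi(h,z)}\cdot\frac{g(h',z)}{e_l(h')},\qquad (h,z)\sim\pi,\quad h'\sim D_{e_l}\text{ independently}.\tag{1}$$
The sample selects a relevant task $z$, and the query evaluates that task at a second prefix. We add to $V_t$ the eigenvectors of the estimate whose eigenvalues exceed $\tau^2G^2/2$. After the sweep, the subroutine returns an estimate $\hat g\in V_n$ of $\Pi g$.

We use this subroutine to solve a convex program. Let $p=W/\hat Z$, where for now $\hat Z=Z$. The values of $p$ can span an exponential range, so we use one function $v_j:X\to\mathbb R$ for each level $c_j=2^{1-j}$, $j\in[J]$. For $v=(v_1,\dots,v_J)$, define
$$S_v(x)=\sum_{j:\,c_j<p(x)}\sqrt{c_j}\,v_j(x),\qquad F_v(x)=\sum_{j=1}^J\big(\sqrt{c_j}\,v_j(x)-\gamma c_j\big)_+ .$$
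The function $F_v$ is the hypothesis, and $S_v$ is a linear proxy used only in training. We minimize
$$\mathcal L(v)=\sum(p-S_v)_++\psi\Big(\sum F_v\Big),\qquad \psi(m)=\max_{b\in I}\,b(m-1),$$
where $I=\{0,1\}$ for distributions and $I=\{1/2\}$ for sets. The first term charges for uncovered target mass, and the second charges for hypothesis mass. For a fixed slope $b\in I$, a subgradient in $v_j$ is
$$g_j=\sqrt{c_j}\,\Big(b\,\mathbf 1[v_j>\gamma\sqrt{c_j}]-\mathbf 1[p>c_j]\,\mathbf 1[p>S_v]\Big).\tag{2}$$
It vanishes unless the target or the hypothesis is large at level $j$. We therefore sample it from the mixture $\pi_j=(P+D_{v_j})/2$.

> **Algorithm 1: Agnostic Learning with Known Normalizer.**
>
> **Require:** $\hat Z$, $B$, and the slope set $I$.
>
> 1. Set $V_t=\{0\}$ for $t\in[n]$, and set $v^1=0$.
> 2. For $r=1,\dots,R$:
>    - Estimate $\sum F_{v^r}$ within $\gamma$ by $\hat m$, and choose $b\in I$ maximizing $b(\hat m-1)$.
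>    - For each $j\in[J]$, form $g_j$ and $\pi_j$ at $v^r$, and compute $\hat g_j=\texttt{Extend}(g_j,\pi_j,2B/\gamma)$.
>    - Let $v_j^{r+1}$ be the projection of $v_j^r-\eta\hat g_j$ onto the Euclidean ball of radius $B$.
> 3. **Return** $F=F_{\bar v}+\gamma q^{-n}$, where $\bar v=\frac1R\sum_{r=1}^Rv^r$.

To learn a distribution, we output $\hat P=F/\sum F$. To learn a set, we run the algorithm with $2B$ in place of $B$. Among the sets
$$H_i=\{x:\hat ZF(x)>i\gamma\},\qquad 1\le i<1/\gamma,$$
we then output the one with the least estimated error.

**Theorem 3.1.** Let $B\ge1$ and $\varepsilon,\delta\in(0,1)$, and suppose that $Z$ is known. Each of the following can be done in time $\mathrm{poly}(n,q,B,1/\varepsilon,\log(1/\delta))$, with probability at least $1-\delta$.

1. For every $W$, find an explicit distribution $\hat P$ with $d_{\mathrm{TV}}(P,\hat P)\le\mathrm{OPT}_B+\varepsilon$.
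2. For every $W=\mathbf 1_A$, find an explicit set $H$ with $\mathrm{err}(H)\le\mathrm{opt}_B+\varepsilon$.

Appendix B contains a formal version and the full proof.

**Remark 3.2.** The running time does not depend on the density $|A|/q^n$. There is also no breakdown point. If some comparator shares only $1\%$ of its mass with $P$, then $\hat P$ shares at least $1\%-\varepsilon$.

***Proof Sketch of Theorem 3.1.*** Relevance sampling gives $\mathbb EY^2\le G^4$, whatever the number of tasks (Lemma B.4). The part of $g$ discarded at each coordinate then has small operator norm, so $g-\Pi g$ is nearly orthogonal to every function of small $\|\cdot\|_\star$ (Lemma B.5). It is exactly orthogonal to the current iterate, which lies in $V_n$. A layered comparator gives a point $v^*$ of small $\|\cdot\|_\star$ whose loss is at most the comparator's error plus $\gamma$ (Lemma B.6). Hence the regret bound for gradient descent holds against $v^*$ (Lemma B.7). Normalizing or thresholding $F$ completes the proof. ∎

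### 3.2 Results for the Unknown Normalizer Setting

Without $Z$ we cannot evaluate the sampling density $\pi_j$. We add a pilot phase, which either estimates $Z$ or shows that no comparator is useful.

**Estimating $Z$.** For $g=\sqrt P$ and $\pi=P$, the estimator (1) becomes
$$Y=\frac{e_i(h)}{e_l(h')}\sqrt{\frac{W(h',z)}{W(h,z)}},$$
which does not involve $Z$. So we can run the sweep of $\texttt{Extend}(\sqrt P,P,1)$. For an orthonormal basis $(e_i)$ of the resulting $V_n$,
$$\mathbb E_{x\sim D_{e_i}}\frac{\sqrt{W(x)}}{e_i(x)}=\sqrt Z\,\langle e_i,\sqrt P\rangle,\qquad \mathbb E_{x\sim P}\frac{e_i(x)}{\sqrt{W(x)}}=\frac{\langle e_i,\sqrt P\rangle}{\sqrt Z}.\tag{3}$$
We estimate these two vectors and let $\kappa_1,\kappa_2$ be the norms of the estimates. Their product estimates $\|\Pi\sqrt P\|_2^2$. When the product is not too small, their ratio estimates $Z$.

**Estimating the Target.** We run Algorithm 1 with the estimate $\hat Z$. We still draw from $\pi_j$, but in (1) we divide by the computable quantity $(p+D_{v_j})/2$.

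> **Algorithm 2: Agnostic Learning with Unknown Normalizer.**
>
> **Require:** $B$ (doubled when learning a set) and $I$.
>
> *Phase 1: Estimating $Z$.*
>
> 1. Starting from $V_t=\{0\}$ for $t\in[n]$, run the sweep for $\sqrt P$ and compute $\kappa_1,\kappa_2$.
> 2. If $\kappa_1\kappa_2<\gamma^2/(2JB)^2$, **return** the uniform distribution, or the empty set when learning a set.
>
> *Phase 2: Estimating the target.*
>
> 3. Run Algorithm 1 with $\hat Z=\kappa_1/\kappa_2$, and **return** $\hat P$ or $H$ as in Section 3.1.

**Theorem 3.3.** Both conclusions of Theorem 3.1 hold for Algorithm 2, which does not know $Z$.

The proof is in Appendix C. With Proposition 2.2, the theorem gives the following.

**Corollary 3.4.** Let $X=\{0,1\}^n$, and fix a constant failure probability.

1. Given random elements of an arbitrary nonempty set $A$ and membership queries to it, one can find in time $\mathrm{poly}(n,1/\varepsilon)$ an explicit set $H$ with
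$$|H\triangle A|\le\min_{C\text{ halfspace}}|C\triangle A|+\varepsilon|A|.$$
The same holds for unions of a constant number of halfspaces, and for decision trees and ordered read-once branching programs of polynomial size.
2. Given samples and unnormalized probabilities of an arbitrary distribution $P$, one can find in time $\mathrm{poly}(n,k,w,1/\varepsilon)$ an explicit distribution $\hat P$ with
$$d_{\mathrm{TV}}(P,\hat P)\le\inf_Qd_{\mathrm{TV}}(P,Q)+\varepsilon.$$
Here $Q$ ranges over mixtures of $k$ components. Each component is uniform on a halfspace, a product distribution, or a $k$-ambiguous hidden Markov model with $w$ states.

**Remark 3.5.** Part 1 needs both oracles. Without samples, let $A$ be a uniformly random singleton, which is a halfspace. The learner must output $A$ exactly, and $T$ queries succeed with probability at most $(T+1)/2^n$.

Without queries, compare the whole cube with a random subset of size $2^{n-2}$. Given that no sample repeats, the samples have the same law in both cases, so telling them apart takes $\Omega(2^{n/2})$ samples. For $\varepsilon\le1/4$, a valid output has $|H|\ge\frac34 2^n$ in the first case and $|H|\le\frac9{16}2^n$ in the second.

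***Proof Sketch of Theorem 3.3.*** If a layered comparator overlaps $P$, one of its levels correlates with $\sqrt P$. The sweep preserves this correlation, so the ratio in (3) is stable (Lemma C.1). If no comparator overlaps $P$, the default output is already within $\varepsilon$ of optimal. ∎

## 4 Conclusion

We have shown that, with membership queries, halfspaces can be learned agnostically from satisfying assignments in polynomial time. The same algorithm reaches total variation error $\mathrm{OPT}+\varepsilon$ for a broad class of mixtures. Sampling tasks by relevance is what removes the dependence on how rare the target is.

Two questions remain open. One is whether $\mathrm{OPT}+\varepsilon$ is attainable in polynomial time for hidden Markov models of unbounded ambiguity, which our proof does not cover. The other is the optimal number of samples and queries.

## Appendix A: Notations

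Let $B\ge1$ be the value passed to the algorithm. The parameters are
$$\gamma=\frac1{\lceil50/\varepsilon\rceil},\qquad J=1+\Big\lceil2\log_2\frac{2Bq^n}{\gamma}\Big\rceil,\qquad R=\Big\lceil\frac{16J^2B^4}{\gamma^4}\Big\rceil,$$
$$\eta=\frac{\gamma}{4\sqrt R},\qquad \tau=\frac{\gamma^2}{6nJB^2},\qquad \zeta=\frac{\tau^4}{64qRJ}.$$
They satisfy $\zeta\le\gamma\le1/50$ and $2B\sqrt{c_J}\le\gamma q^{-n}$. For a nonnegative function $F$, define
$$\mathcal E(F)=\sum(p-F)_++\psi\Big(\sum F\Big).$$
For both choices of $I$, the function $\psi$ is convex, nondecreasing and $1$-Lipschitz. Since $S_v$ is linear in $v$ and $F_v$ is convex in $v$, the loss $\mathcal L$ is convex.

Every estimate uses fresh randomness, so its guarantee holds conditionally on the past. There are polynomially many estimates, and each costs a logarithm of its inverse failure probability. We divide $\delta$ among them and argue on the event that all succeed.

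## Appendix B: Proof of Theorem 3.1

We prove a version that allows a small error in the normalizer.

**Theorem B.1 (Formal Version of Theorem 3.1).** Suppose $|Z/\hat Z-1|\le\zeta$. Run Algorithm 1 with the parameters of Appendix A, dividing by $\tilde\pi_j=(p+D_{v_j})/2$ in (1). Then both conclusions of Theorem 3.1 hold.

Under this hypothesis,
$$p\le2P\le2,\qquad \|p-P\|_1\le\zeta,\qquad |\tilde\pi_j-\pi_j|\le\zeta\pi_j.$$

### B.1 Auxiliary Lemmas

The first lemma is standard (Ferris and Vidal, 2012).

**Lemma B.2 (Access to features).** Given the coordinates of $u\in V_{t-1}\otimes\mathbb R^\Sigma$, one can compute $\|u\|_2$, evaluate $u$, and sample $D_u$. The time is polynomial in $n$, $q$ and the dimensions of the representation.

*Proof.* The bases are orthonormal, so $\|u\|_2$ is the norm of the coordinate vector. For each symbol $a$, the restriction $u(\cdot,a)$ lies in $V_{t-1}$, and its coordinates form a block of those of $u$. To evaluate $u$, restrict to the last symbol of the input and recurse. To sample, choose the last symbol $a$ with probability $\|u(\cdot,a)\|_2^2/\|u\|_2^2$ and recurse. The probabilities telescope to $D_u$. ∎

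**Lemma B.3 (Envelope).** Suppose $\|v_j\|_2\le B$ for all $j$. Let
$$\bar D=\frac{D_0+\sum_jD_{v_j}}{J+1},\qquad K=\frac{(J+1)B^2}{\gamma}.$$
Then $F_v+\gamma q^{-n}\le K\bar D$.

*Proof.* By the AM–GM inequality,
$$(\sqrt{c_j}\,v_j-\gamma c_j)_+\le v_j^2/(4\gamma)\le(B^2/\gamma)D_{v_j}.$$
Also $\gamma q^{-n}\le(B^2/\gamma)D_0$. Summing these bounds gives the claim. ∎

We use the envelope in two ways when all $v_j\in V_n$. First, suppose we can evaluate a function $f$ with $0\le f\le F_v+\gamma q^{-n}$. For $x\sim\bar D$, the ratio $f(x)/\bar D(x)$ lies in $[0,K]$ and has mean $\sum f$. So $\sum f$ can be estimated to any inverse-polynomial accuracy in polynomial time.

Second, rejection sampling from $\bar D$ generates the distribution proportional to $F_v+\gamma q^{-n}$, with acceptance probability at least $\gamma/K$. That distribution is therefore explicit.

### B.2 Concentration of the Task Covariance

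**Lemma B.4 (Variance under relevance sampling).** If $g^2\le G^2\pi$, then the variable $Y$ in (1) satisfies $\mathbb EY=\Gamma_{il}$ and $\mathbb EY^2\le G^4$.

*Proof.* Given $(h,z)$, the second factor of $Y$ has mean $\langle e_l,g(\cdot,z)\rangle$ and second moment at most $\|g(\cdot,z)\|_2^2$. Since $g$ vanishes wherever $\pi$ does,
$$\mathbb EY=\sum_{h,z}e_i(h)g(h,z)\langle e_l,g(\cdot,z)\rangle=\Gamma_{il}.$$
Using $\|e_i\|_2=1$ and $\|g\|_2^2\le G^2$, we also get
$$\mathbb EY^2\le\sum_{h,z:\,\pi(h,z)>0}e_i(h)^2\frac{g(h,z)^2}{\pi(h,z)}\|g(\cdot,z)\|_2^2\le G^2\sum_z\|g(\cdot,z)\|_2^2\le G^4.\qquad∎$$

**Lemma B.5 (Guarantee of $\texttt{Extend}$).** Suppose $g^2\le G^2\pi$ and $\dim V_t\le d_0$ for all $t\in[n]$. Put $\bar d=q(d_0+4/\tau^2)$. Suppose we can evaluate $g$, sample $\pi$, and evaluate a function $\tilde\pi$ with
$$|\tilde\pi-\pi|\le\xi\pi,\qquad \xi\le\tau^2/(16\bar d).$$
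Run $\texttt{Extend}$, dividing by $\tilde\pi$ in (1). With probability at least $1-\delta$, it takes time $\mathrm{poly}(n,\bar d,\log(1/\delta))$ and increases each dimension by at most $4/\tau^2$. Moreover, for the enlarged representation,
$$|\langle g-\Pi g,f\rangle|\le n\tau G\|f\|_\star\quad\text{for all }f,\qquad \|\hat g-\Pi g\|_2\le\tau G.$$

*Proof.* **Step 1: Estimating the covariance.** Consider coordinate $t$, and assume inductively that $U_t=V_{t-1}\otimes\mathbb R^\Sigma$ has dimension $d\le\bar d$. Replacing $\pi$ by $\tilde\pi$ changes $Y$ by at most $2\xi|Y|$. By Lemma B.4, the resulting variable has second moment at most $4G^4$ and bias at most $2\xi G^2\le\tau^2G^2/(8\bar d)$.

By Lemma E.1, polynomially many draws estimate each $\Gamma_{il}$ with $i\le l$ within $\tau^2G^2/(4\bar d)$. This gives a symmetric matrix $\hat\Gamma$ with
$$\|\hat\Gamma-\Gamma\|\le\tau^2G^2/4.$$

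**Step 2: Bounding the dimension.** Let $E\subseteq U_t$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue above $\tau^2G^2/2$. Every unit vector $u\in E$ has $u^\top\Gamma u\ge\tau^2G^2/4$. Since $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\|g\|_2^2\le G^2$, we get $\dim E\le4/\tau^2$.

The old $V_t$ lies in $U_t$, because $V_{t-1}$ has only grown. So replacing $V_t$ by $V_t+E$ keeps the chain property and continues the induction. Every unit vector $u\in U_t$ orthogonal to the new $V_t$ satisfies
$$u^\top\Gamma u\le\tau^2G^2.\tag{4}$$

**Step 3: Bounding the discarded part.** Let $\Pi_t$ be the orthogonal projection onto $V_t\otimes\mathbb R^{\Sigma^{n-t}}$, for the enlarged spaces. Then $\Pi_0$ is the identity and $\Pi_n=\Pi$. Put $\Delta_t=(\Pi_{t-1}-\Pi_t)g$.

Column $z$ of $\Delta_t^{(t)}$ is the projection of $g(\cdot,z)$ onto the orthogonal complement of $V_t$ in $U_t$. Thus (4) gives $\|\Delta_t^{(t)}\|\le\tau G$. By duality of the operator and nuclear norms,
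$$|\langle g-\Pi g,f\rangle|\le\sum_{t=1}^n\|\Delta_t^{(t)}\|\,\|f^{(t)}\|_{\mathrm{nuc}}\le n\tau G\|f\|_\star .$$

**Step 4: Estimating the projection.** Let $e$ be a basis vector of $V_n$. For $x\sim D_e$, the variable $g(x)/e(x)$ has mean $\langle e,g\rangle$ and second moment at most $G^2$. Estimating each coordinate within $\tau G/\sqrt{\bar d}$ gives $\hat g$. ∎

### B.3 Optimization Error

**Lemma B.6 (Levels of a comparator).** Let $Q$ be $B$-layered, and define
$$v_j^*=c_j^{-1/2}\int_{c_j}^{2c_j}N_s\,ds .$$
Then $v_j^*\ge0$, $\|v_j^*\|_\star\le B$ and $F_{v^*}\le Q$. Moreover, for any $p:X\to[0,2]$,
$$S_{v^*}\ge\min(p,Q)-\gamma q^{-n}.\tag{5}$$
Consequently, $\mathcal L(v^*)\le\mathcal E(Q)+\gamma$.

*Proof.* The triangle inequality gives $\|v_j^*\|_\star\le c_j^{-1/2}\cdot c_j\cdot B/\sqrt{c_j}=B$. The intervals $(c_j,2c_j]$ are disjoint, so $F_{v^*}\le\sum_j\sqrt{c_j}\,v_j^*\le Q$.

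Inequality (5) is trivial where $p(x)=0$, so fix $x$ with $p(x)>0$. The intervals $(c_j,2c_j]$ with $c_j<p(x)$, together with $(0,c_J]$, cover $(0,p(x)]$. Therefore
$$S_{v^*}(x)\ge\int_0^{p(x)}N_s(x)\,ds-\int_0^{c_J}N_s(x)\,ds.$$
If $N_{p(x)}(x)=0$, the first integral equals $Q(x)$ by monotonicity. Otherwise its integrand is at least $1$ throughout, and the integral is at least $p(x)$. Since $N_s(x)\le\|N_s\|_\star\le B/\sqrt s$, the second integral is at most $2B\sqrt{c_J}\le\gamma q^{-n}$. This proves (5).

It follows that $(p-S_{v^*})_+\le(p-Q)_++\gamma q^{-n}$. Summing over $x$ and using the monotonicity of $\psi$ gives the last claim. ∎

**Lemma B.7 (Error of Algorithm 1).** Under the hypothesis of Theorem B.1, Algorithm 1 runs in polynomial time. Its output satisfies $\mathcal E(F)\le\mathcal E(Q)+8\gamma$ for every $B$-layered function $Q$.

*Proof.* **Step 1: Checking the conditions of Lemma B.5.** Put $G=2B/\gamma$. In (2) we have $|g_j|\le\sqrt{c_j}$, and $g_j$ vanishes unless $p>c_j$ or $v_j^2>\gamma^2c_j$. Hence
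$$g_j^2\le\max(p,\ v_j^2/\gamma^2)\le\max(4,\ 2B^2/\gamma^2)\,\pi_j\le G^2\pi_j .$$
There are $RJ$ calls to $\texttt{Extend}$, so in each call $\bar d\le4qRJ/\tau^2$ and $\zeta\le\tau^2/(16\bar d)$. Thus Lemma B.5 applies with $\xi=\zeta$.

Projection onto the ball only rescales a vector, and $V_n$ only grows. So every iterate lies in the current $V_n$, and Lemmas B.2 and B.3 apply to it. Evaluating $g_j$ takes one query to $W$. The total running time is therefore polynomial.

**Step 2: Bounding one round.** Let $v^*$ be given by Lemma B.6. Let $b$ be the slope chosen in round $r$, and define
$$\mathcal L_b(v)=\sum(p-S_v)_++b\Big(\sum F_v-1\Big).$$
This function is convex, is at most $\mathcal L$, and has subgradient $(g_j)_j$ at $v^r$. Let $m=\sum F_{v^r}$, and let $b'\in I$ attain $\psi(m)$. The choice of $b$ gives $(b'-b)(\hat m-1)\le0$, so
$$\mathcal L(v^r)-\mathcal L_b(v^r)=(b'-b)(m-1)\le(b'-b)(m-\hat m)\le\gamma.$$
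It follows that
$$\mathcal L(v^r)-\mathcal L(v^*)\le\gamma+\sum_j\langle g_j,v_j^r-v_j^*\rangle.$$
Let $\Pi$ be the projection just after the call for $g_j$. Since $v_j^r\in V_n$, we have $\langle g_j-\Pi g_j,v_j^r\rangle=0$. Lemma B.5 then gives
$$\langle g_j-\hat g_j,v_j^r-v_j^*\rangle\le n\tau GB+2\tau GB\le3n\tau GB=\gamma/J.$$

**Step 3: Summing over rounds.** We have $\|\hat g_j\|_2\le2G$, $\|v_j^*\|_2\le B$ and $\eta=B/(2G\sqrt R)$. By Lemma E.2, the average of $\langle\hat g_j,v_j^r-v_j^*\rangle$ over the rounds is at most $2BG/\sqrt R\le\gamma/J$. Convexity of $\mathcal L$ and Lemma B.6 yield
$$\mathcal L(\bar v)\le\mathcal L(v^*)+3\gamma\le\mathcal E(Q)+4\gamma.$$

**Step 4: Removing the proxy.** The levels $c_j<p(x)$ sum to at most $2p(x)$. Hence $F\ge F_{\bar v}\ge S_{\bar v}-2\gamma p$, and
$$\sum(p-F)_+\le\sum(p-S_{\bar v})_++2\gamma(1+\zeta).$$
Also $\psi(\sum F)\le\psi(\sum F_{\bar v})+\gamma$. Thus $\mathcal E(F)\le\mathcal L(\bar v)+4\gamma\le\mathcal E(Q)+8\gamma$. ∎

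### B.4 Proof of Main Theorem

*Proof of Theorem B.1.* **Step 1: Learning a distribution.** Here $\psi(m)=(m-1)_+$. Put $m=\sum F$. Since $\sum(F-F/m)_+=(m-1)_+$,
$$d_{\mathrm{TV}}(P,\hat P)=\sum(P-F/m)_+\le\sum(P-F)_++(m-1)_+\le\mathcal E(F)+\zeta.$$
Every distribution $Q$ satisfies $\mathcal E(Q)\le d_{\mathrm{TV}}(P,Q)+\zeta$. By Lemma B.7,
$$d_{\mathrm{TV}}(P,\hat P)\le\mathrm{OPT}_B+8\gamma+2\zeta\le\mathrm{OPT}_B+\varepsilon.$$
The distribution $\hat P$ is explicit by Lemma B.3.

**Step 2: Rounding to a set.** Now let $W=\mathbf 1_A$, so that $Z=|A|$. Let $C$ attain $\mathrm{opt}_B$. The empty set is simple, so $\mathrm{opt}_B\le1$ and $|C|\le2Z\le4\hat Z$. By parts 3 and 5 of Proposition 2.2, the function $Q=\mathbf 1_C/\hat Z$ is $2B$-layered. This also holds trivially if $C$ is empty.

For $I=\{1/2\}$, every $f\ge0$ satisfies $\|f-p\|_1=2\mathcal E(f)+1-\sum p$. Lemma B.7, applied with $2B$, gives
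$$\|\hat ZF-\mathbf 1_A\|_1\le|C\triangle A|+16\gamma\hat Z\le(\mathrm{opt}_B+32\gamma)Z.$$
A point $x\in A$ is missed by at most $(1-\hat ZF(x))_+/\gamma$ of the sets $H_i$. A point $x\notin A$ belongs to at most $\hat ZF(x)/\gamma$ of them. Averaging over the $1/\gamma-1$ sets shows that
$$\mathrm{err}^*:=\min_i\mathrm{err}(H_i)\le\frac{\mathrm{opt}_B+32\gamma}{1-\gamma}\le\mathrm{opt}_B+34\gamma\le2.$$

**Step 3: Selecting the threshold.** We have
$$\mathrm{err}(H_i)=1+|H_i|/Z-2P(H_i).$$
We estimate $P(H_i)$ within $\gamma/4$ from samples. Since $\gamma\mathbf 1_{H_i}/\hat Z\le F$, Lemma B.3 lets us estimate $|H_i|/\hat Z$ within $\gamma/2$. Using $\hat Z$ in place of $Z$ adds an error of at most $\zeta|H_i|/Z\le\gamma(1+\mathrm{err}(H_i))$.

So each $\mathrm{err}(H_i)$ is estimated within $2\gamma+\gamma\,\mathrm{err}(H_i)$. The selected set $H$ satisfies
$$(1-\gamma)\,\mathrm{err}(H)-2\gamma\le(1+\gamma)\,\mathrm{err}^*+2\gamma .$$
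Therefore $\mathrm{err}(H)\le\mathrm{err}^*+9\gamma\le\mathrm{opt}_B+43\gamma\le\mathrm{opt}_B+\varepsilon$. Membership in $H$ depends only on $F$ and a stored threshold, so $H$ is explicit. ∎

## Appendix C: Proof of Theorem 3.3

### C.1 The First Step

**Lemma C.1 (Pilot phase).** Phase 1 runs in polynomial time. With probability at least $1-\delta$, both of the following hold.

1. If it stops at line 2, then $\sum\min(P,Q)<3\gamma$ for every $B$-layered function $Q$.
2. If it continues, then $|Z/\hat Z-1|\le\zeta$.

*Proof.* Put $a=\|\Pi\sqrt P\|_2$ and $a_0=\gamma/(JB)$. Line 2 stops exactly when $\kappa_1\kappa_2<a_0^2/4$.

**Step 1: Overlap implies a large projection.** Suppose that a $B$-layered $Q$ has $\sum\min(P,Q)\ge3\gamma$. Apply (5) with $p=P$. Since $v_j^*\ge0$,
$$2\gamma\le\sum_j\ \sum_{x:\,P(x)>c_j}\sqrt{c_j}\,v_j^*(x)\le\sum_j\langle\sqrt P,v_j^*\rangle.$$
So some $j$ has $\langle\sqrt P,v_j^*\rangle\ge2\gamma/J$.

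Steps 1–3 in the proof of Lemma B.5 use $g$ and $\pi$ only through $Y$, which we can compute exactly. With $G=1$ they give
$$\langle\Pi\sqrt P,v_j^*\rangle\ge2\gamma/J-n\tau B\ge\gamma/J.$$
Since $\|v_j^*\|_2\le B$, we obtain $a\ge a_0$.

**Step 2: Estimating the two norms.** The variables in (3) have second moments at most $Z$ and $1/Z$, respectively. Put $\alpha=\zeta a_0/16$. By Lemma E.1, we can estimate the two vectors within $\alpha\sqrt Z$ and $\alpha/\sqrt Z$ in Euclidean norm. The number of draws is polynomial and does not depend on $Z$. The nonnegative numbers
$$a_1=\kappa_1/\sqrt Z,\qquad a_2=\kappa_2\sqrt Z$$
are then both within $\alpha$ of $a$. They satisfy $\kappa_1\kappa_2=a_1a_2$ and $Z/\hat Z=a_2/a_1$.

**Step 3: Analyzing the test.** If $a\ge a_0$, then $a_1a_2\ge(a_0-\alpha)^2\ge a_0^2/4$, and the algorithm continues. Together with Step 1, this proves part 1.

If the algorithm continues, then $a+\alpha\ge a_0/2$, so $a_1\ge a_0/2-2\alpha\ge a_0/4$. Thus
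$$|Z/\hat Z-1|=|a_2-a_1|/a_1\le8\alpha/a_0\le\zeta.\qquad∎$$

### C.2 The Second Step

*Proof of Theorem 3.3.* If Phase 1 continues, the result follows from Lemma C.1 and Theorem B.1. Suppose that it stops.

For distributions, $d_{\mathrm{TV}}(P,Q)=1-\sum\min(P,Q)$. Hence $\mathrm{OPT}_B\ge1-3\gamma$, and every distribution has error at most $\mathrm{OPT}_B+\varepsilon$.

For sets, let $C$ attain $\mathrm{opt}_B$. As before $|C|\le2Z$, so $Q=\mathbf 1_C/Z$ is $2B$-layered. Phase 1 was run with $2B$, so
$$|A\cap C|/Z=\sum\min(P,Q)<3\gamma.$$
Thus $\mathrm{opt}_B\ge|A\setminus C|/Z>1-3\gamma$. The empty set has error $1\le\mathrm{opt}_B+\varepsilon$. ∎

## Appendix D: Proof of Proposition 2.2

Call a $0/1$ matrix a *staircase* if its rows can be ordered so that the ones in every column form an initial segment. Write $|\mathbf S|$ for the number of ones in $\mathbf S$, and $\circ$ for the entrywise product.

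**Lemma D.1 (Staircases).** Let $\mathbf S$ be a staircase with $m$ rows, and put $L=1+\log_2m$. Then
$$\|\mathbf S\|_{\mathrm{nuc}}\le L^{3/2}\sqrt{|\mathbf S|},\qquad \|\mathbf S\circ\mathbf M\|_{\mathrm{nuc}}\le L\|\mathbf M\|_{\mathrm{nuc}}\quad\text{for every }\mathbf M.$$

*Proof.* **Step 1: Dyadic decomposition.** Let column $z$ have its ones in rows $1,\dots,\ell_z$. For each position $d$ at which the binary expansion of $\ell_z$ has a one, take the interval $((i-1)2^d,\,i2^d]$ with $i=\lfloor\ell_z/2^d\rfloor$. These intervals partition $(0,\ell_z]$. Grouping them by $d$ gives $\mathbf S=\sum_d\mathbf S_d$, with at most $L$ terms. Each $\mathbf S_d$ consists of all-ones blocks on disjoint rows and disjoint columns.

**Step 2: Bounding the nuclear norm.** Fix $d$, and let $n_i$ columns use the $i$-th interval of length $2^d$. Each of them has $\ell_z\ge i2^d$, so $\sum_ii\,2^dn_i\le|\mathbf S|$. By the Cauchy–Schwarz inequality,
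$$\|\mathbf S_d\|_{\mathrm{nuc}}=\sum_i\sqrt{2^dn_i}\le\Big(\sum_{i\le m}\frac1i\Big)^{1/2}\Big(\sum_ii\,2^dn_i\Big)^{1/2}\le\sqrt{L|\mathbf S|}.$$
Summing over $d$ proves the first bound.

**Step 3: Bounding the entrywise product.** Give each block of $\mathbf S_d$ an independent uniform sign. Let the diagonal matrices $\mathbf D_1,\mathbf D_2$ carry that sign on the rows and columns of the block, and zero outside all blocks. Then $\mathbf S_d\circ\mathbf M=\mathbb E[\mathbf D_1\mathbf M\mathbf D_2]$, which has nuclear norm at most $\|\mathbf M\|_{\mathrm{nuc}}$. Summing over $d$ proves the second bound. ∎

*Proof of Proposition 2.2.* Fix $t\in[n]$.

**Part 1.** For a halfspace $C$, order the prefixes by decreasing $\sum_{i\le t}a_i(h_i)$. Then $\mathbf 1_C^{(t)}$ is a staircase with at most $q^n$ rows, and Lemma D.1 applies. Reversing the order shows that the complement of $C$ also gives a staircase.

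For a union $C=\bigcup_{i\le k}C_i$, write
$$\mathbf 1_C=\sum_i\mathbf 1_{C_i}\prod_{l<i}(1-\mathbf 1_{C_l}).$$
By Lemma D.1, each term has nuclear norm at most $\Lambda^{k-1}\Lambda^{3/2}\sqrt{|C|}$.

**Part 2.** The accepting leaves of a decision tree partition $C$ into at most $w$ product sets $C_i$. Each gives a matrix of rank one, so
$$\|\mathbf 1_C^{(t)}\|_{\mathrm{nuc}}\le\sum_i\sqrt{|C_i|}\le\sqrt{w|C|}.$$
For a branching program, $\mathbf 1_C^{(t)}$ has at most $w$ distinct rows. It therefore has rank at most $w$ and Frobenius norm $\sqrt{|C|}$, which gives the same bound.

**Part 3.** Take $N_s=\mathbf 1_C$ for $s<1/|C|$, and $N_s=0$ otherwise.

**Part 4.** Let $N_s(x)$ count the state sequences whose joint probability with $x$ exceeds $s$. Then $N_s$ is nonincreasing, $Q=\int_0^\infty N_s\,ds$, and $\sum N_s\le1/s$.

A *path* records both symbols and states, and its weight is the product of its transition probabilities. For a state $\sigma$ reachable at time $t$, form a matrix $\mathbf S_\sigma$. Its rows are the positive-weight paths over times $1,\dots,t$ that end in $\sigma$. Its columns are the positive-weight continuations from $\sigma$, with only the empty continuation when $t=n$. An entry is one if the product of the two weights exceeds $s$. This matrix is a staircase, and $\sum_\sigma|\mathbf S_\sigma|=\sum N_s\le1/s$.

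At most $k$ rows carry the same string of symbols. Otherwise, appending one fixed continuation would contradict $k$-ambiguity. The same holds for the columns, by prepending one fixed row. In particular, there are at most $kq^n$ rows.

Let $\mathbf L_\sigma$ and $\mathbf R_\sigma$ be the $0/1$ matrices that send row paths and column paths to their strings. Both $\mathbf L_\sigma\mathbf L_\sigma^\top$ and $\mathbf R_\sigma\mathbf R_\sigma^\top$ are diagonal with entries at most $k$, so $\|\mathbf L_\sigma\|,\|\mathbf R_\sigma\|\le\sqrt k$. Since $N_s^{(t)}=\sum_\sigma\mathbf L_\sigma\mathbf S_\sigma\mathbf R_\sigma^\top$,
$$\|N_s^{(t)}\|_{\mathrm{nuc}}\le k(\Lambda+\log_2k)^{3/2}\sum_\sigma\sqrt{|\mathbf S_\sigma|}\le k(\Lambda+\log_2k)^{3/2}\sqrt{w/s}.$$

**Part 5.** Let $(N_{i,s})_s$ be a layering of $Q_i$, and take $N_s=\sum_{i:\,\nu_i>0}N_{i,s/\nu_i}$. This family is integer-valued and nonincreasing, and it integrates to $\sum_i\nu_iQ_i$. The triangle inequality gives $\|N_s\|_\star\le B\sum_i\sqrt{\nu_i/s}$. For a mixture, $\sum_i\sqrt{\nu_i}\le\sqrt k$. ∎

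## Appendix E: Important Lemmas

**Lemma E.1 (Median of means).** Suppose $\mathbb EY^2\le\sigma^2$, and let $\alpha,\delta\in(0,1)$. From $O(\alpha^{-2}\log(2/\delta))$ independent copies of $Y$, one can estimate $\mathbb EY$ within $\alpha\sigma$ with probability at least $1-\delta$. The estimator does not use $\sigma$.

*Proof.* By Chebyshev's inequality, the mean of $\lceil4/\alpha^2\rceil$ copies is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(1/\delta)\rceil$ such means fails with probability at most $\delta$. ∎

**Lemma E.2 (Online gradient descent; Zinkevich, 2003).** Let $u^1=0$, and let $u^{r+1}$ be the projection of $u^r-\eta g^r$ onto the Euclidean ball of radius $B$. For any vectors $g^r$ and any $u$ with $\|u\|_2\le B$,
$$\sum_{r=1}^R\langle g^r,u^r-u\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_{r=1}^R\|g^r\|_2^2.$$

*Proof.* Projection does not increase the distance to $u$, so
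$$\|u^{r+1}-u\|_2^2\le\|u^r-u\|_2^2-2\eta\langle g^r,u^r-u\rangle+\eta^2\|g^r\|_2^2.$$
Summing over $r$ and rearranging gives the claim. ∎
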